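Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# STABILITY OF EXTREMA IN ELLIPTIC CONTROL PROBLEMS WITH A STATE CONSTRAINT

**Abstract.** We consider distributed control of a semilinear elliptic equation in dimension two or three, with a quadratic control cost and no control bounds. The problem contains either a pointwise state constraint or the maximum of the state. We give a necessary and sufficient condition for Lipschitz stability of a stationary control under linear perturbations that are small in $H^s$, $0\le s\le1$, and we compute the exact Lipschitz modulus. The contact set may be any compact subset of the domain. The curvature of the constraint enters the criterion for $s=1$ and for no $s<1$.

---

Dubovitskii and Milyutin [1] expressed the necessary conditions for a constrained extremum as one Euler equation. In their minimax problem the multiplier is a measure on the set where the maximum is attained. We ask when an equation of this kind determines the minimizer uniquely and stably, that is, what replaces the strengthened Jacobi condition. For elliptic problems we answer this without any assumption on the structure of the contact set or of the measure.

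Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded smooth domain, and let $V=H^2(\Omega)\cap H_0^1(\Omega)$. The state $y\in V$ and the control $u\in L^2(\Omega)$ are related by

$$G(y):=Ay+f(x,y)=u,\qquad Ay=-\sum\partial_i(a_{ij}\partial_jy).$$

The matrix $(a_{ij})$ is smooth, symmetric and positive definite on $\bar\Omega$, $f\in C^2(\bar\Omega\times\mathbb R)$, and $f_y\ge0$. Then $G$ is a $C^2$ diffeomorphism of $V$ onto $L^2$, and we use $y$ and $u$ interchangeably. For $\delta\in L^2$ put

$$I_\delta(y)=\int_\Omega\Big(L(x,y)+\frac\alpha2u^2-\delta u\Big)dx.$$

Here $\alpha>0$, and $L$ is the sum of a function in $C^2(\bar\Omega\times\mathbb R)$ and a term $g_0(x)y$ with $g_0\in L^2$. Given $\psi\in H^3(\Omega)$, we treat two problems together.

* In the *constrained problem*, $y$ is admissible if $y\le\psi$, and we put $c(y)=0$.
* In the *minimax problem*, every $y$ is admissible, and $c(y)=\max_{\bar\Omega}(y-\psi)$.

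In both we minimize $F_\delta=I_\delta+c$. The function $z(y)=\psi+c(y)-y$ is nonnegative, and its zero set is the *contact set*. An admissible $y$ is *stationary* for $\delta$ if there is a measure $\mu\ge0$ on the contact set, of mass one in the minimax problem, such that

$$I_\delta'(y)\varphi+\int\varphi\,d\mu=0\qquad(\varphi\in V).\tag{1}$$

A local minimizer whose contact set lies in $\Omega$ is stationary.

Fix $y^0$, stationary for $\delta=0$, with control $u^0$ and measure $\mu$. **We assume throughout that its contact set $M$ lies in $\Omega$.** Put $z=z(y^0)$ and $S=\operatorname{supp}\mu$. We write $\|\cdot\|_t$ for the norm of $H^t$, and we give $V$ the equivalent norm $\|h\|=\|G'(y^0)h\|_0$.

We call $u^0$ *$s$-stable with constant $\kappa>0$* if there are $r,\rho>0$ with the following properties. For $\|\delta\|_s<r$ there is exactly one stationary control $u_\delta$ in the ball $\|u-u^0\|_0<\rho$. It minimizes $F_\delta$ among the admissible controls of this ball, and

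$$\|u_\delta-u_{\delta'}\|_0\le\kappa\|\delta-\delta'\|_0 .$$

Let $N$ be the subspace of those $h\in V$ that vanish on $S$ (constrained problem) or are constant on $S$ (minimax problem). Put

$$Q(h)=I_0''(y^0)[h,h]=\alpha\|h\|^2+\int_\Omega(L_{yy}+\alpha u^0f_{yy})h^2dx,\qquad
\sigma(h)=\int\frac{|\nabla h|^2}{\Delta z}\,d\mu,$$

where $0/0=0$ and $a/0=+\infty$ for $a>0$. It is shown in item 1 that $\sigma$ is well defined and nonnegative. Finally, let

$$Q_s=\begin{cases}Q,&0\le s<1,\\ Q+\sigma,&s=1,\end{cases}\qquad
\lambda_s=\inf\{Q_s(h):h\in N,\ \|h\|=1\}.$$

**Theorem 1.** *Under the assumptions above, let $0\le s\le1$. The control $u^0$ is $s$-stable if and only if $Q_s(h)>0$ for all $h\in N\setminus\{0\}$. In that case $\lambda_s>0$, and the infimum of the constants $\kappa$ equals $1/\lambda_s$.*

The two criteria are different (item 6). The case $s=1$ rests on the following result, which requires no second-order condition.

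**Theorem 2.** *Under the same assumptions, let $y_k$ be stationary for $\delta_k$, with measure $\mu_k$. If $\delta_k\to0$ in $H^1$ and $u_k\to u^0$ in $L^2$, then $\mu_k\to\mu$ strongly in $H^{-1}$ and $u_k\to u^0$ strongly in $H^1$.*

This notion of stability goes back to Robinson [2] and to Poliquin and Rockafellar [3]. Its connection with uniform quadratic growth is standard [4]. Mordukhovich and Nghia [5] gave an abstract criterion in Hilbert space and made it explicit for polyhedric constraints, such as control bounds. For state constraints, sufficient conditions for stability were obtained in [6, 7] for ordinary differential equations and in [8] for elliptic equations. Sufficient conditions for growth at a single solution are in [9]. Christof and Wachsmuth [10] characterized such growth by an abstract curvature functional, leaving pointwise state constraints for further study. The integrand of $\sigma$ corresponds to the classical term contributed by a nondegenerate contact point [4, 11]. We know of no earlier explicit necessary and sufficient condition for stability in the elliptic problem. The regularity $\mu\in H^{-1}$ is known [12, 13]; the new point in Theorem 2 is strong convergence in this limiting norm.

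The method is as follows. As in [1], we vary the independent variable. The substitution $x\mapsto x+\varepsilon\xi(x)$ preserves the inequality $z\ge0$, and it produces the term $\sigma$. To use it uniformly near $y^0$ we must exclude concentration of the multipliers. Concentration of positive measures necessarily involves more than one direction, whereas the contact condition leaves only one. For necessity, we move the multiplier onto a smaller set. When $s<1$ this set can have zero capacity, and then the curvature disappears.

We use the following facts [15, 16]. A set is *polar* if its $H^1$ capacity is zero, and "q.e." means "outside a polar set". Sets of $\sigma$-finite $\mathcal H^{d-2}$ measure are polar. Functions are always given their Lebesgue values, which exist q.e. for functions in $H^1$. A sequence converging in $H^1$ has a subsequence converging q.e. A nonnegative measure in $H^{-t}$, $t>0$, acts on $H^t$ by integration of the Lebesgue values, and for $t=1$ it does not charge polar sets. We also use Hedberg's theorem [15, Theorem 9.1.3]:

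**(H)** *If $K$ is compact, $b\in H^2(\mathbb R^d)$, $b=0$ on $K$ and $\nabla b=0$ q.e. on $K$, then $b$ is a limit in $H^2$ of smooth functions vanishing near $K$.*

## 1. The measure and the Hessian on the contact set

Fix a nonnegative $\chi\in C_c^\infty(\Omega)$ equal to one on an open set $O\supset M$. The contact sets of all admissible $y$ near $y^0$ lie in one compact subset of $O$. Put $\zeta(y)=\chi z(y)$, extended by zero, and $\zeta=\zeta(y^0)$. Extend $A$ to a smooth elliptic operator on $\mathbb R^d$ with constant coefficients near infinity.

**Lemma 1.** *Let $y$ be near $y^0$ and stationary for $\delta\in H^1$, with measure $\nu$. Then*

$$\alpha A^2\zeta(y)=\nu+g(y,\delta),\tag{2}$$

*where $g$ is continuous from $V\times H^1$ to $H^{-1}(\mathbb R^d)$. Moreover,*

$$\|\zeta(y)\|_3+\|\nu\|_{-1}\le C\big(\|g(y,\delta)\|_{-1}+\|\zeta(y)\|_2\big).$$

*Proof.* Equation (1) gives (2) with

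$$g=\chi\big(\alpha A^2\psi+\alpha A(f(\cdot,y))-A\delta+(\alpha u-\delta)f_y+L_y\big)+\alpha[A^2,\chi]z(y).$$

The commutator has order three, so $g$ has the stated continuity.

The estimate is obtained by difference quotients, as in [12]. Write $b=\zeta(y)$, and let $D_t$ be the difference quotient in a fixed direction. Since $b\ge0$ and $b=0$ on $\operatorname{supp}\nu$, we have

$$D_{-t}D_tb\ge0\quad\text{on }\operatorname{supp}\nu.\tag{3}$$

Test (2) with $D_{-t}D_tb$ and transfer one difference quotient. This gives

$$\alpha\|AD_tb\|_0^2\le C(\|g\|_{-1}+\|b\|_2)\|D_tb\|_2 .$$

For small $t$ the function $D_tb$ is supported in $\Omega$, so the left side dominates a multiple of $\|D_tb\|_2^2$. This bounds $\|b\|_3$, and (2) then bounds $\|\nu\|_{-1}$. ∎

In particular $\mu\in H^{-1}$, $z\in C^1(O)$, and $\nabla z=0$ on $M$. The Hessian $z''$ and its trace $w=\Delta z$ are defined q.e. on $S$ and are $\mu$-integrable.

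**Lemma 2.** *At q.e. point of $S$ we have $w\ge0$ and $z''=w\,n\otimes n$ for some unit vector $n$. If $h\in N$, then $z''\nabla h=w\nabla h$ q.e. on $S$.*

*Proof.* A function $b\in H^2$ is classically differentiable q.e. Indeed, by the Sobolev inequality, $b$ differs on $B_r(x)$ from an affine function, whose gradient is the mean of $\nabla b$, by at most

$$Cr\Big(r^{2-d}\int_{B_r(x)}|D^2b|^2\Big)^{1/2}.$$

The bracket tends to zero outside a set of zero $\mathcal H^{d-2}$ measure [16], and the means converge q.e.

Let $x\in S$ be a point where this applies to $h$ and to all $\partial_iz$. Since $z$ has a minimum at $x$, we have $z''(x)\ge0$. Let $T_x$ be the linear span of the limits of $(x'-x)/|x'-x|$ as $x'\to x$ in $S$. The functions $h$ and $\partial_iz$ are constant on $S$, so $\nabla h(x)\perp T_x$ and $z''(x)T_x=0$. If $\dim T_x\ge d-1$, all the assertions follow.

For $d=2$ the remaining points are isolated in $S$, hence countable. For $d=3$, each remaining point satisfies $|x'-x|\le2|e\cdot(x'-x)|$ for all $x'\in S\cap B_{1/j}(x)$, with some integer $j$ and some $e$ from a fixed countable dense set of unit vectors. Such points lie on countably many Lipschitz curves. In both cases the remaining set is polar. ∎

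Thus $\sigma$ is well defined. Pointwise maximization, followed by bounded approximation of Borel fields by smooth ones, gives

$$\sigma(h)=\sup_{\xi\in C_c^\infty(O;\mathbb R^d)}\int\big(2\xi\cdot\nabla h-w|\xi|^2\big)d\mu.\tag{4}$$

In particular $\sigma$ is weakly lower semicontinuous on $V$.

## 2. Convergence of the multipliers

For $d=2$ the next lemma is essentially the observation used by Delort [14] for vorticity of one sign. The norms on $\mathbb R^d$ are taken with the Fourier weights $(1+|\omega|^2)^{t/2}$.

**Lemma 3.** *Let $\nu_k\ge0$ be supported in a fixed ball, and let $\nu_k\rightharpoonup\nu$ in $H^{-1}(\mathbb R^d)$. For any orthonormal vectors $e_1,\dots,e_{d-1}$,*

$$\limsup\|\nu_k-\nu\|_{-1}^2\le2\limsup\sum_{j<d}\|\partial_{e_j}(\nu_k-\nu)\|_{-2}^2 .$$

*Proof.* Take the $e_j$ as coordinate vectors. The quadratic form

$$q(\nu)=2\sum_{j<d}\|\partial_j\nu\|_{-2}^2-\|\nu\|_{-1}^2$$

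is bounded on $H^{-1}$. On nonnegative compactly supported measures in $H^{-1}$ it equals $\iint E(x-x')\,d\nu\,d\nu$. Here $E=-2\sum_{j<d}\partial_j^2E_2-E_1$, and $E_i$ is the fundamental solution of $(1-\Delta)^i$.

For $d=3$ we have $E_1=e^{-|x|}/(4\pi|x|)$ and $E_2=e^{-|x|}/(8\pi)$. Hence $E=x_3^2/(4\pi|x|^3)+O(1)$ near zero. For $d=2$ the leading singular terms of $E_1$ and $E_2$ are $-(2\pi)^{-1}\log|x|$ and $(8\pi)^{-1}|x|^2\log|x|$. Hence $E=O(1)$.

In both cases $E$ is bounded below and continuous away from zero. The measures $\nu_k\otimes\nu_k$ converge weakly to $\nu\otimes\nu$, and none of these measures charges the diagonal. Therefore $\liminf q(\nu_k)\ge q(\nu)$. Since $q(\nu_k-\nu)=q(\nu_k)-q(\nu)+o(1)$, the lemma follows. ∎

*Proof of Theorem 2.* Put $r_k=\zeta(y_k)-\zeta$ and $\beta_k=\mu_k-\mu$. By Lemma 1, $r_k\to0$ strongly in $H^2$ and weakly in $H^3$, and

$$\beta_k=\alpha A^2r_k+o(1)\quad\text{in }H^{-1}.\tag{5}$$

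Let $0\le\varphi\in C_c^\infty(O)$, and let $e$ be a unit vector. By (3), $\langle\mu_k,\varphi^2\partial_e^2\zeta(y_k)\rangle\ge0$. When this expression is expanded, the mixed terms tend to zero by weak convergence. Thus

$$0\le\int\varphi^2z''(e,e)\,d\mu+\alpha\langle A^2r_k,\varphi^2\partial_e^2r_k\rangle+o(1).$$

Integration by parts shows that the last pairing equals

$$-\|A(\varphi\partial_er_k)\|_0^2+O(\|r_k\|_2\|r_k\|_3).$$

By (5), $\partial_e(\varphi\beta_k)=\alpha A^2(\varphi\partial_er_k)+o(1)$ in $H^{-2}$. Consequently

$$\limsup\|\partial_e(\varphi\beta_k)\|_{-2}^2\le C\int\varphi^2z''(e,e)\,d\mu,$$

with $C$ independent of $\varphi$ and $e$. Let $m$ be any unit vector, and sum over an orthonormal basis of $m^\perp$. Lemma 3, applied to $\varphi\mu_k$, and Lemma 2 give

$$\limsup\|\varphi\beta_k\|_{-1}^2\le2C\int\varphi^2w\,\big(1-(n\cdot m)^2\big)\,d\mu.\tag{6}$$

Pass to any subsequence along which $|(1-\Delta)^{-1/2}\beta_k|^2dx$ converges weakly to a measure $\pi$. The commutator of $\varphi$ with $(1-\Delta)^{-1/2}$ has order $-2$, and $\beta_k\to0$ in $H^{-2}$. Hence $\|\varphi\beta_k\|_{-1}^2\to\int\varphi^2d\pi$.

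By (6), $\pi$ has on $O$ a density with respect to $\mu$, and this density is at most $2Cw(1-(n\cdot m)^2)$ almost everywhere. Letting $m$ run through a countable dense set, we find that $\pi=0$ on $O$. Taking $\varphi=1$ near all the supports gives $\|\beta_k\|_{-1}\to0$.

Finally, by (1), $p_k=\delta_k-\alpha u_k$ solves $Ap_k+f_y(\cdot,y_k)p_k=L_y(\cdot,y_k)+\mu_k$ with zero boundary values. So $p_k$, and with it $u_k$, converges in $H^1$. ∎

## 3. Sufficiency

If $y$ is stationary for $\delta$ with measure $\nu$, and $y'$ is admissible, then (1) gives in both problems

$$F_\delta(y')-F_\delta(y)=\int z(y')\,d\nu+\int_0^1(1-t)\,I_\delta''(y+t(y'-y))[y'-y,y'-y]\,dt.\tag{7}$$

The form $Q(h)-\alpha\|h\|^2$ is weakly sequentially continuous. Hence, if $\|h_k\|=1$ and $h_k\rightharpoonup h$, then

$$Q(h_k)\to Q(h)+\alpha(1-\|h\|^2).\tag{8}$$

A weakly null sequence supported away from $M$ shows that $\lambda_s\le\alpha$. Applying (8) and (4) to a minimizing sequence shows that positivity of $Q_s$ on $N\setminus\{0\}$ is equivalent to $\lambda_s>0$.

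**1) Change of the independent variable.** For $\xi\in C_c^\infty(O;\mathbb R^d)$ put $\tau_\varepsilon(x)=x+\varepsilon\xi(x)$. For small $|\varepsilon|$ this is a diffeomorphism of $O$. The following identities hold in $H^1$, the first for $b\in H^2$ and the second for $b\in H^3$:

$$\frac{b\circ\tau_\varepsilon-b}{\varepsilon}=\int_0^1\xi\cdot(\nabla b)\circ\tau_{t\varepsilon}\,dt,\qquad
\frac{b\circ\tau_\varepsilon-b-\varepsilon\xi\cdot\nabla b}{\varepsilon^2}=\int_0^1(1-t)(b''\circ\tau_{t\varepsilon})(\xi,\xi)\,dt.\tag{9}$$

**2) Uniform growth.** Let $0<\lambda<\lambda_s$. We claim that

$$F_\delta(y')\ge F_\delta(y)+\frac\lambda2\|u'-u\|_0^2\tag{10}$$

whenever $\|\delta\|_s$ is small, $y$ is stationary for $\delta$, $y'$ is admissible, and both are close to $y^0$.

Suppose (10) fails along $\delta_k\to0$ and $y_k,y_k'\to y^0$, with measures $\mu_k$. Put

$$\varepsilon_k=\|y_k'-y_k\|,\qquad h_k=\frac{y_k'-y_k}{\varepsilon_k},\qquad
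\gamma_k=\frac{c(y_k')-c(y_k)}{\varepsilon_k},\qquad R_k=\frac2{\varepsilon_k^2}\int z(y_k')\,d\mu_k\ge0 .$$

We may assume that $\gamma_k\to\gamma$ and that $h_k\to h$ weakly in $V$, hence uniformly. Since $\|u_k'-u_k\|_0/\varepsilon_k\to1$, formula (7) gives

$$\limsup\,(Q(h_k)+R_k)\le\lambda.\tag{11}$$

On $\operatorname{supp}\mu_k$ we have $z(y_k')=\varepsilon_k(\gamma_k-h_k)\ge0$. As $R_k$ is bounded, $\int|\gamma_k-h_k|\,d\mu_k\to0$. By (1), $\mu_k\to\mu$ weakly as measures. Hence $h=\gamma$ on $S$, that is, $h\in N$.

Now let $s=1$. On $\operatorname{supp}\mu_k$ the inequality $z(y_k')\circ\tau_{\varepsilon_k}\ge0$ reads

$$z(y_k')\ge\varepsilon_k(h_k\circ\tau_{\varepsilon_k}-h_k)-\zeta(y_k)\circ\tau_{\varepsilon_k},$$

and $\zeta(y_k)$ vanishes there together with its gradient. Apply (9) to $h_k$ and to $\zeta(y_k)$. The right sides are bounded in $H^1$ and converge in $L^2$ to $\xi\cdot\nabla h$ and $\frac12z''(\xi,\xi)$. By Theorem 2, $\mu_k\to\mu$ strongly in $H^{-1}$. Therefore

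$$\liminf R_k\ge\int\big(2\xi\cdot\nabla h-z''(\xi,\xi)\big)d\mu\ge\int\big(2\xi\cdot\nabla h-w|\xi|^2\big)d\mu .$$

By (4), $\liminf R_k\ge\sigma(h)$. For $s<1$ we use only $R_k\ge0$. In either case (8) and (11) give

$$\lambda\ge Q_s(h)+\alpha(1-\|h\|^2)\ge\lambda_s,$$

a contradiction.

**3) Stability.** By weak lower semicontinuity, $F_\delta$ attains its minimum on the admissible controls in a small closed ball about $u^0$. By (10) at $y^0$, a minimizer satisfies $\|u-u^0\|_0\le2\|\delta\|_0/\lambda$. For small $\delta$ it is therefore interior and stationary.

If $u$ and $u'$ in this ball are stationary for small $\delta$ and $\delta'$, adding the two inequalities (10) gives

$$\lambda\|u-u'\|_0^2\le\int(\delta-\delta')(u-u')\,dx .$$

This proves uniqueness, and $s$-stability with constant $1/\lambda$, for every $\lambda\in(0,\lambda_s)$.

## 4. An approximation lemma

For necessity we have to use vector fields $\xi$ that are only of class $H^1$. We smooth them at a scale comparable to the distance from the contact set, in the manner of Whitney and Hedberg.

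**Lemma 4.** *Let $K$ be a nonempty compact set, and let $b\in H^2(\mathbb R^d)$ have compact support and vanish on $K$. Let $g\in H^1\cap L^\infty$ and $g\nabla b\in H^1$. Then there are uniformly bounded smooth functions $g_l$ such that $g_l\to g$ q.e. on $K$ and $bg_l$ is bounded in $H^2$.*

*Proof.* Take the regularized distance [17, Ch. VI] from $K\times\{0\}$ in $\mathbb R^{d+1}$, evaluated at $(x,1/l)$. This is a smooth function $\varrho(x)$, comparable to $\operatorname{dist}(x,K)+1/l$, with $|\nabla\varrho|\le C$ and $|D^2\varrho|\le C/\varrho$. All constants here are independent of $l$.

Let $g_l(x)$ be the mollification of $g$ at $x$ with radius $\varrho(x)$. Then $|g_l|\le\|g\|_\infty$, and $g_l\to g$ at the Lebesgue points in $K$.

Let $B=B_{C\varrho(x)}(x)$, with $C\ge1$ so large that $B$ meets $K$. Write $[\,\cdot\,]$ for the mean over $B$, and put $a=[\nabla b]$ and $\theta=[\,|g-[g]|\,]$. Differentiating the mollifying kernel gives

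$$|D^jg_l(x)|\le C\varrho^{-j}\theta\quad(j=1,2),\qquad\theta\le2\|g\|_\infty .$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put $P=(\mathcal M|D^2b|^{7/4})^{4/7}$. Then $P\in L^2$. Since $7/4>d/2$ and $b$ has a zero in $B$, the Sobolev and Poincaré inequalities give, for almost every $x$,

$$\varrho^{-1}|b(x)|+|\nabla b(x)|\le C(|a|+\varrho P(x)).$$

From the identity $ag=g\nabla b-g(\nabla b-a)$ and the Poincaré inequality,

$$|a|\,\theta\le C\varrho\,\big(\mathcal M|\nabla(g\nabla b)|+\|g\|_\infty P\big)(x).$$

The Leibniz formula now yields

$$|D^2(bg_l)|\le C\big(\|g\|_\infty P+\mathcal M|\nabla(g\nabla b)|\big)\in L^2 .$$

The supports lie in a fixed compact set, so $bg_l$ is bounded in $H^2$. ∎

## 5. Necessity

Let $u^0$ be $s$-stable with constant $\kappa$. We prove that $\lambda_s\ge1/\kappa$. Together with item 3, this completes the proof of Theorem 1.

**1) Growth at neighbouring stationary points.** Let $y$ be the state of $u_\delta$, where $\|\delta\|_s<r$. Let $y_\varepsilon$ be admissible, with $(y_\varepsilon-y)/\varepsilon\to h$ in $V$ as $\varepsilon\downarrow0$. Then

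$$\liminf\frac2{\varepsilon^2}\big(F_\delta(y_\varepsilon)-F_\delta(y)\big)\ge\frac1\kappa\|G'(y)h\|_0^2.\tag{12}$$

To see this, let $\eta$ be smooth, and let $v(t)$ be the minimum of $F_{\delta+t\eta}$ in the ball. Near $t=0$ this function is concave, with derivative $-\int\eta\,u_{\delta+t\eta}$. The derivative is Lipschitz with constant $\kappa\|\eta\|_0^2$. Hence

$$F_\delta(y_\varepsilon)\ge v(\varepsilon)+\varepsilon\int\eta\,G(y_\varepsilon)
\ge F_\delta(y)+\varepsilon\int\eta\,\big(G(y_\varepsilon)-G(y)\big)-\frac\kappa2\varepsilon^2\|\eta\|_0^2 .$$

The left side of (12) is thus at least $2\int\eta\,G'(y)h-\kappa\|\eta\|_0^2$. Now let $\eta\to G'(y)h/\kappa$ in $L^2$.

**2) Replacing the multiplier.** Let $K\subset S$ be compact. Let $\nu\ge0$ be a measure on $K$ that is close to $\mu$ in $H^{s-2}$ and has mass one in the minimax problem. Put

$$\delta_\nu=G'(y^0)^{-1}(\nu-\mu),\qquad Q^\nu(h)=I''_{\delta_\nu}(y^0)[h,h],$$

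where the inverse is defined by transposition. We have $\|\delta_\nu\|_s\le C\|\nu-\mu\|_{s-2}$. This is standard for $s=0,1$, and follows by interpolation in between. In particular, $Q^\nu\to Q$ as $\nu\to\mu$.

Let $\mathcal E$ be the linear space of pairs $(h,\xi)\in V\times C_c^\infty(O;\mathbb R^d)$ such that $h-\xi\cdot\nabla z$ equals a constant $\gamma$ near $K$. We require $\gamma=0$ in the constrained problem, and $\xi=0$ if $s<1$. We claim that

$$Q^\nu(h)+\int z''(\xi,\xi)\,d\nu\ge\frac1\kappa\|h\|^2\qquad\text{on }\mathcal E.\tag{13}$$

Choose $0\le\phi\in C_c^\infty(\Omega)$ that vanishes to infinite order on $K$ and is positive on $M\setminus K$. For $t>0$ put $y=y^0-t\phi$. Then $c(y)=c(y^0)$, and $z_t:=z(y)=z+t\phi$ vanishes exactly on $K$. By (1), $y$ is stationary with measure $\nu$ for

$$\delta=\alpha G(y)+G'(y)^{-1}\big(L_y(\cdot,y)+\nu\big).$$

As $t\to0$, we have $\delta-\delta_\nu\to0$ in $H^1$. For small $t$, uniqueness therefore gives $G(y)=u_\delta$, and (12) applies.

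Put

$$y_\varepsilon=y+\varepsilon(h-\xi\cdot\nabla z)+z_t-z_t\circ\tau_{-\varepsilon}.$$

Since $z_t\in H^3(O)$, the quotient $(y_\varepsilon-y)/\varepsilon$ converges in $V$ to $h+t\,\xi\cdot\nabla\phi$. Also

$$\psi+c(y)+\varepsilon\gamma-y_\varepsilon=z_t\circ\tau_{-\varepsilon}-\varepsilon(h-\xi\cdot\nabla z-\gamma).$$

In a neighbourhood of $K$ the right side equals $z_t\circ\tau_{-\varepsilon}\ge0$. Outside that neighbourhood it is positive for small $\varepsilon$. Thus $y_\varepsilon$ is admissible, and $c(y_\varepsilon)\le c(y)+\varepsilon\gamma$. It follows that

$$\int z(y_\varepsilon)\,d\nu\le\int z_t\circ\tau_{-\varepsilon}\,d\nu=\frac{\varepsilon^2}2\int z''(\xi,\xi)\,d\nu+o(\varepsilon^2).$$

For $s=1$ the last equality follows from (9) and $\nu\in H^{-1}$. For $s<1$ the integrals are zero. Substituting in (7) and (12), and then letting $t\to0$, proves (13).

By continuity, (13) holds on the closure $\bar{\mathcal E}$ of $\mathcal E$ in $V\times L^2(w\nu;\mathbb R^d)$; for $s<1$ the second factor is omitted. Being a closed subspace, $\bar{\mathcal E}$ is weakly closed. Applying (H) to $\chi(h-\gamma)$, and cutting off the approximations inside $\Omega$, we obtain

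$$h\in V,\quad h=\gamma\text{ on }K,\quad\nabla h=0\text{ q.e. on }K\quad\Longrightarrow\quad(h,0)\in\bar{\mathcal E}.\tag{14}$$

Here again $\gamma=0$ in the constrained problem. If $\mu=0$, then (13) with $K=\varnothing$ already proves necessity. From now on let $\mu\ne0$.

**3) The case $s<1$.** Let $\mathcal C$ be the convex cone of nonnegative measures in $H^{s-2}$ whose supports are polar subsets of $S$. We show that $\mu$ belongs to its closure in $H^{s-2}$.

If not, there is $\varphi\in H^{2-s}$ with $\int\varphi\,d\mu<0$ and $\int\varphi\,d\nu\ge0$ for all $\nu\in\mathcal C$. For $d=2$ this is impossible, because $\varphi$ is continuous and $\mathcal C$ contains the point masses of $S$.

For $d=3$, choose a compact set $E\subset S$ with $\mu(E)>0$ on which $\varphi<0$. It is not polar, so its Hausdorff dimension is at least one. Fix $\beta$ with $\max(0,2s-1)<\beta<1$. By the theorems of Besicovitch and Frostman [18, Ch. 8], $E$ contains a compact set of finite positive $\mathcal H^\beta$ measure, and this set carries a measure $\nu\ne0$ with $\nu(B_R)\le R^\beta$ for all balls.

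The support of $\nu$ is polar, since $\beta<1$. The kernel of $(1-\Delta)^{s-2}$ is $O(|x|^{1-2s})$ for $s>1/2$ and at most logarithmic otherwise, so $\nu\in H^{s-2}$. Thus $\nu\in\mathcal C$ and $\int\varphi\,d\nu<0$, a contradiction.

Now take $\nu\in\mathcal C$ close to $\mu$, normalized in the minimax problem, and let $K=\operatorname{supp}\nu$. The condition on the gradient in (14) is vacuous. Hence $Q^\nu(h)\ge\|h\|^2/\kappa$ for every $h\in N$. Letting $\nu\to\mu$ gives $\lambda_s\ge1/\kappa$.

**4) The case $s=1$.** Let $h\in N$ with $\sigma(h)<\infty$. Let $E_j$ be the set of points of $S$ at which the conclusions of Lemma 2 hold, $|\nabla h|+|z''|\le j$, and either $w\ge1/j$ or $\nabla h=0$. Since $\sigma(h)<\infty$, these sets increase to a set of full $\mu$-measure.

Choose compact sets $K_j\subset E_j$ with $\mu(S\setminus K_j)\to0$. The restrictions of $\mu$ to $K_j$ converge to $\mu$ in $H^{-1}$, by absolute continuity of the energy integral. Fix a large $j$, put $K=K_j$, and let $\nu$ be the restriction, normalized in the minimax problem.

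Choose a smooth compactly supported function $\Theta(p,H)$ of a vector and a matrix such that $\Theta(0,H)=0$, and such that $\Theta(p,H)=p/\operatorname{tr}H$ when $|p|+|H|\le j$ and $\operatorname{tr}H\ge1/j$. Let $\chi_1\in C_c^\infty(O)$ equal one near $S$, and put

$$\xi=\chi_1\Theta(\nabla h,z'').$$

By the chain rule, $\xi\in H^1\cap L^\infty$ and $\xi_iz''\in H^1$. By Lemma 2,

$$z''\xi=\nabla h,\qquad z''(\xi,\xi)=|\nabla h|^2/w\qquad\text{q.e. on }K.$$

Apply Lemma 4 to $b=\partial_i\zeta$ and $g=\xi_i$ for each $i$, and multiply the results by $\chi_1$. We obtain uniformly bounded fields $\xi^l\in C_c^\infty(O;\mathbb R^d)$ that converge to $\xi$ q.e. on $K$, hence in $L^2(w\nu)$. Along a subsequence, $\xi^l\cdot\nabla z$ converges weakly in $V$ to a function $h_1$. The pairs $(\xi^l\cdot\nabla z,\xi^l)$ belong to $\mathcal E$, so $(h_1,\xi)\in\bar{\mathcal E}$.

On $K$ we have $h_1=0$, and $\nabla(\xi^l\cdot\nabla z)=z''\xi^l\to\nabla h$ q.e. Passing to strongly convergent convex combinations shows that $\nabla h_1=\nabla h$ q.e. on $K$. By (14), $(h-h_1,0)\in\bar{\mathcal E}$. Hence $(h,\xi)\in\bar{\mathcal E}$, and (13) gives

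$$Q^\nu(h)+\int\frac{|\nabla h|^2}{w}\,d\nu\ge\frac1\kappa\|h\|^2 .$$

Letting $j\to\infty$, we obtain $Q(h)+\sigma(h)\ge\|h\|^2/\kappa$. Theorem 1 is proved. ∎

## 6. Examples

**1) The threshold $s=1$ is visible in a radial problem.** Let $\Omega$ be the unit ball, $A=-\Delta$, $f=0$ and $\alpha=1$. Let $\mu$ be surface measure on $S=\{|x|=1/2\}$. Define $y^0\in V$ by

$$\int\Delta y^0\Delta\varphi\,dx=-\int\varphi\,d\mu\qquad(\varphi\in V).$$

Then $y^0=Y(|x|^2)$ with $Y\in C^2[0,1]$. Choose $C_0$ with $2C_0>\max Y''$, and put

$$\psi=Y(\tfrac14)+Y'(\tfrac14)(|x|^2-\tfrac14)+C_0(|x|^2-\tfrac14)^2,\qquad L=-\frac\Lambda2y^2+\Lambda y^0(x)y .$$

The state $y^0$ is stationary in the constrained problem, $M=S$, and $w$ is a positive constant on $S$. Moreover $Q(h)=\|\Delta h\|_0^2-\Lambda\|h\|_0^2$.

Let $\Lambda_0$ and $\Lambda_1$ be the minima of $\|\Delta h\|_0^2$ and of $\|\Delta h\|_0^2+\sigma(h)$ on $\{h\in N:\|h\|_0=1\}$. We claim that $\Lambda_0<\Lambda_1$.

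Otherwise some minimizer $h$ for $\Lambda_0$ has $\nabla h=0$ on $S$. Let $D$ be either component of $\Omega\setminus S$. Extending $h|_D$ by zero gives an element of $N$, which is either zero or, after normalization, again a minimizer. Every function in $H^2(D)\cap H^1_0(D)$ extends to an element of $N$. The Euler equation therefore says that $h|_D$ belongs to an eigenspace of the square of the Dirichlet Laplacian of $D$, and hence of that Laplacian itself. Its Cauchy data on $S$ vanish, so $h|_D=0$. Thus $h=0$, a contradiction.

By Theorem 1, for $\Lambda_0\le\Lambda<\Lambda_1$ the control $u^0$ is $1$-stable but is not $s$-stable for any $0\le s<1$.

**2) Perturbation of the target state.** Return to the general problem, and add $-\int gy\,dx$ to $F_0$, with $g$ small in $L^2$. For a tracking functional this is a change of the target. A state $y$ is stationary for the new problem exactly when it is stationary for $\delta=G'(y)^{-1}g$, and this $\delta$ is small in $H^1$.

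If $Q+\sigma>0$ on $N\setminus\{0\}$, the resulting map $u\mapsto u_\delta$ is a contraction of a small closed ball about $u^0$. So the stationary control is locally unique and is Lipschitz in $g$, from $L^2$ to $L^2$. For these perturbations, and for $s>1$, we assert only the sufficiency of the condition; its necessity is not proved here.

## CITED LITERATURE

1. A. Ya. Dubovitskii, A. A. Milyutin, *Extremum problems in the presence of constraints*, Dokl. Akad. Nauk SSSR **149**, No. 4 (1963).
2. S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. **5** (1980).
3. R. A. Poliquin, R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim. **8** (1998).
4. J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.
5. B. S. Mordukhovich, T. T. A. Nghia, *Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control*, SIAM J. Optim. **24** (2014).
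6. A. L. Dontchev, W. W. Hager, *Lipschitzian stability for state constrained nonlinear optimal control*, SIAM J. Control Optim. **36** (1998).
7. A. Hermant, *Stability analysis of optimal control problems with a second-order state constraint*, SIAM J. Optim. **20** (2009).
8. R. Griesse, *Lipschitz stability of solutions to some state-constrained elliptic optimal control problems*, Z. Anal. Anwend. **25** (2006).
9. E. Casas, J. C. de los Reyes, F. Tröltzsch, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim. **19** (2008).
10. C. Christof, G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim. **28** (2018); arXiv:1707.07579.
11. H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming **41** (1988).
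12. J. Frehse, *Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung*, Abh. Math. Sem. Univ. Hamburg **36** (1971).
13. E. Casas, M. Mateos, B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. **20** (2014).
14. J.-M. Delort, *Existence de nappes de tourbillon en dimension deux*, J. Amer. Math. Soc. **4** (1991).
15. D. R. Adams, L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.
16. L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
17. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton, 1970.
18. P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge, 1995.
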